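# Estimation of small failure probabilities of polynomial systems in any dimension by section simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method, called 'section simulation', is presented for estimating a failure probability $P_F\ge e^{-\ell}$ when the responses of a system are unknown polynomials of degree at most $d$ in any number of Gaussian variables. The cost is the number of exact system analyses; other computation is not counted. For an arbitrary failure criterion, a fixed relative accuracy is reached with $O(\ell^{2d})$ analyses. Suppose further that the responses have variance at most one, the criterion is Lipschitz, and the exceedance curve below the threshold has logarithmic steepness $O(\sqrt\ell)$, as for a Gaussian response. Then order $\ell^{d+3}$ analyses suffice, up to factors polylogarithmic in $\ell$ and in the number of responses. Conversely, for $d\ge3$ and in high dimensions, every method needs order $\ell^{d+1}/\log^2\ell$ analyses on the same class. The best exponent of $|\log P_F|$ for this class therefore lies between $d+1$ and $d+3$. No assumption is made on design points, convexity, connectedness or ergodicity. The main tool is a dimension-free correlation inequality for subgaussian densities.

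*Keywords:* Reliability; Rare events; Subset simulation; Polynomial chaos; Volterra system; Query complexity; Hypercontractivity

## 1. Introduction

A reliability problem with Gaussian input asks for the number

$$P_F=P(Y>b),\qquad Y=h(R(\theta)) \tag{1}$$

where $\theta$ is a standard Gaussian vector in $\mathbb R^n$, $R=(R_1,\dots,R_M)$ collects the responses of the system, $h$ is a known measurable function and $b$ is a threshold. The expensive operation is a *system analysis*, which returns $R(\theta)$ at one chosen point. Throughout, $\ell\ge2$ is a known number with $P_F\ge e^{-\ell}$, and $0<\delta\le1/2$ is the relative error allowed.

Monte Carlo simulation (MCS) needs of the order of $1/P_F$ analyses, whatever the dimension and the shape of the failure region. Au and Beck [1] introduced subset simulation in order to keep this robustness at a much lower cost. Under simplifying assumptions on their Markov chains, they arrived at the estimate [1, Eq. (36)]

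$$N\propto|\log P_F|^r,\qquad r\le3 \tag{2}$$

for the number of analyses. They also warned that a failure mode which is negligible at low thresholds can be missed, and Breitung [2] gave examples in which subset simulation is led astray. This leaves a basic question. For which nonlinear systems can a law like Eq. (2) be guaranteed, by any method, and with what exponent?

Existing guarantees rest on the geometry of the failure region or on an explicit formula for the response. The Gaussian measure of a convex set containing the unit ball can be computed at a cost polynomial in $n$ [3]. Recent non-asymptotic bounds for importance sampling [4] assume a single design point and also grow with $n$. For general Lipschitz functions, the dimension-free cost of the related problem of sampling a tilted Gaussian is exponential in the squared Lipschitz constant [5]. For a polynomial *with given coefficients*, probabilities can be approximated to additive error [6], and the tails of a homogeneous chaos are known up to constants in the exponent [7]. Finding the coefficients, however, takes $\binom{n+d}{d}$ analyses.

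This paper treats systems in which each $R_i$ is an unknown polynomial of degree at most a known $d\ge1$. These include finite Volterra systems and polynomial chaos models. Their failure regions may be disconnected and have many design points. Three results are proved.

1. For every $h$, $O((\ell/\delta)^{2d})$ analyses suffice, independently of $n$ and $M$ (Theorem 1).

2. Suppose that

$$\operatorname{Var}R_i\le1\ \text{ for all } i,\qquad |h(x)-h(x')|\le\|x-x'\|_\infty \tag{3}$$

and that, for a known $\Lambda\ge1$,

$$P(Y>b-s)\le e^{\Lambda s}P_F\quad\text{for all } s\ge0. \tag{4}$$

Then, for fixed $d$ and $\delta$, $O(\Lambda^2\ell^{d+2}\log^{d+2}(M\ell))$ analyses suffice. Condition (4) can be exchanged for a tolerance on the threshold (Theorem 2).

3. For $d\ge3$, $\Lambda\le\sqrt\ell$, and large $\ell$ and $n$, every method needs of the order of $\Lambda^2\ell^d/\log^2\ell$ analyses under conditions (3) and (4) (Theorem 3).

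A Gaussian response has $\Lambda$ of order $\sqrt\ell$. At this steepness the best exponent $r$ lies between $d+1$ and $d+3$ when $d\ge3$. Thus a power law as in Eq. (2) is attainable for every fixed degree, but no method can guarantee $r\le3$ even for cubic responses. The upper bounds use analysis points chosen in advance, while the lower bound allows adaptive choices.

Theorem 1 follows quickly from a Gaussian version of the sampling theorem of Klartag and Regev [8]. The main contributions are Theorems 2 and 3, together with the inequality in Proposition 1.

## 2. Basic idea of section simulation

Write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density and $\gamma_\mu$ for its translate with mean $\mu$. The uniform probability on a unit sphere is $\omega$, and $D(\cdot\|\cdot)$ is relative entropy. A *Gaussian matrix* has independent standard normal entries. Constants $c,C$ are absolute unless a dependence is shown, and may change between occurrences.

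For standard Gaussian vectors $X,X'$ with cross-covariance $\rho I$, put $Q_\rho(f)=E[f(X)f(X')]$. The Hermite expansion gives $Q_\rho(f)=\sum_j c_j\rho^j$ with $c_j\ge0$ and $c_0=(\int f\,d\gamma)^2$. Hypercontractivity [9, Ch. 5] states that

$$Q_s(f)\le\|f\|_{1+s}^2\quad(0\le s\le1),\qquad \|P\|_q\le(q-1)^{d/2}\|P\|_2\quad(q\ge2) \tag{5}$$

where the norms are Gaussian and $P$ is any polynomial of degree at most $d$.

If $G$ is an $n\times m$ Gaussian matrix, then $Gu$ is standard Gaussian for every unit vector $u$. The *section average* $Z=\int f(Gu)\,d\omega(u)$ therefore satisfies

$$EZ=\int f\,d\gamma,\qquad EZ^2=E\,Q_\rho(f) \tag{6}$$

where $\rho$ is the inner product of two independent uniform unit vectors in $\mathbb R^m$. The variable $\rho$ is symmetric, and its even moments are at most those of $N(0,1/m)$.

**Lemma 1.** *If $0\le f\le1$, $p=\int f\,d\gamma\ge e^{-\ell}$ and $m\ge16\ell^2$, then $E(Z/p-1)^2\le24\ell^2/m$.*

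**Proof.** The mechanism is that of [8]. Let $A(s)=\sum_{j\ge1}c_{2j}s^{2j}$, so that $\operatorname{Var}Z=EA(|\rho|)$. By Eq. (5), $A(s)\le p^{2/(1+s)}\le p^2e^{2\ell s}$. Since $A(s)/s^2$ is nondecreasing, $A(s)\le e^2p^2\ell^2s^2$ for $s\le1/\ell$. Hence $A(s)\le e^2p^2\ell^2s^2e^{2\ell s}$ on all of $[0,1]$. Apply the Cauchy–Schwarz inequality with $E\rho^4\le3/m^2$ and $Ee^{4\ell|\rho|}\le2e^{8\ell^2/m}\le2\sqrt e$. $\square$

**Theorem 1.** *Let $R$ have degree at most $d$, let $h$ be measurable and let $P_F\ge e^{-\ell}$. Put $m=\lceil96\ell^2/\delta^2\rceil$. Then $\binom{m+d}{d}$ analyses, chosen in advance, give an unbiased estimate of $P_F$ whose relative error is at most $\delta$ with probability at least $3/4$. They also give a random input whose law is within total variation distance $\delta/4$ of the law of $\theta$ given failure.*

**Proof.** The map $z\mapsto R(Gz)$ is a polynomial of degree at most $d$ on $\mathbb R^m$. It is determined by its values at the $\binom{m+d}{d}$ nonnegative integer vectors with sum at most $d$. These values therefore determine the section average $Z$ of the failure indicator $I_F$. Lemma 1 and Chebyshev's inequality give the first claim.

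For the second, draw $u$ with density proportional to $I_F(Gu)$, arbitrarily if $Z=0$, and return $Gu$. If the law of $G$ were reweighted by $Z/P_F$, the output would have exactly the conditional law. This reweighting has total variation distance $\frac12E|Z/P_F-1|\le\delta/4$. $\square$

The exponent $2d$ arises because the section has dimension of order $\ell^2$. To approach the exponent $d$, we use sections of dimension $O(\ell)$ and shift them to suitable centers.

## 3. Shifted sections

A probability measure $\nu$ is *$v$-subgaussian about $\mu$* if

$$\int e^{\langle\zeta,x-\mu\rangle}d\nu(x)\le e^{v|\zeta|^2/2}\quad\text{for all }\zeta .$$

Its mean is then $\mu$. The next lemma splits any failure distribution into such pieces, whose centers take the place of design points. Part (a) is the classical optimality condition for maximum likelihood mixtures [10]. Other decompositions relative to Gaussian measure are studied in [11,12].

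**Lemma 2.** *Let the probability measure $\nu$ have a bounded density with respect to $\gamma$. Let $v>1$ and*

$$\kappa_\mu(x)=\exp\{(\langle\mu,x\rangle-|\mu|^2/2)/v\}.$$

*There is a probability measure $w_*$ such that, with $q_*=\int\kappa_\mu\,dw_*(\mu)$ and $\nu_\mu=(\kappa_\mu/q_*)\nu$:*

*(a) $\int(\kappa_\mu/q_*)\,d\nu\le1$ for every $\mu$;*

*(b) $\nu=\int\nu_\mu\,dw_*$, and for $w_*$-almost every $\mu$, $\nu_\mu$ is a probability measure that is $v$-subgaussian about $\mu$;*

*(c) $\int\left[D(\nu_\mu\|\gamma_\mu)+\frac12(1-1/v)|\mu|^2\right]dw_*\le D(\nu\|\gamma)$.*

For a density bounded by $e^L$, Eq. (5) bounds $\log Q_\rho$ by a multiple of $L|\rho|$. For a centered subgaussian density, the bound becomes quadratic in $\rho$.

**Proposition 1.** *Let $L\ge0$. Suppose that $0\le f\le e^L$ and $\int e^{\langle\zeta,x\rangle}f\,d\gamma\le e^{|\zeta|^2}$ for all $\zeta$. Then, in every dimension,*

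$$Q_\rho(f)\le\exp(125L\rho^2),\qquad -1\le\rho\le1. \tag{7}$$

Both statements are proved in the Appendix. By Eqs. (6) and (7), a section of dimension $O(L)$ through the center of a piece represents that piece well. The centers are unknown, so the responses must be recovered on all candidate translates of a section at once.

## 4. Recovering the responses near a section

Let $V$ be an $m$-dimensional subspace of $\mathbb R^{m_0}$, with $2\le m\le m_0-2$. Let $\xi,\xi',\alpha$ be independent and uniform on the unit sphere of $V$, the unit sphere of $V^\perp$ and the circle, respectively. Put

$$z=\xi\cos\alpha+\xi'\sin\alpha. \tag{8}$$

**Lemma 3.** *Let $y$ be a unit vector at distance $t$ from $V$. There is a function $\Gamma_y(\xi,\xi',\alpha)$ such that $E[\Gamma_yP(z)]=P(y)$ for every polynomial $P$ of degree at most $d$, and*

$$\|\Gamma_y\|_4^2\le C_d\,(m+m_0t^2)^d .$$

**Proof.** Expand $P(z)=\sum A(\xi)B(\xi')T_{AB}(\alpha)$, where $A$ and $B$ run over orthonormal spherical harmonics of degrees $i$ and $j$ with $i+j\le d$. A harmonic of degree $j$ in $\xi'$ can only come from terms of degree at least $j$ in the coordinates of $V^\perp$. So $T_{AB}$ is a trigonometric polynomial of degree at most $d$ that is divisible by $\sin^j\alpha$. Equivalence of norms in finite dimension gives $|T_{AB}(\alpha)|\le C_d|\sin\alpha|^j\|T_{AB}\|_2$.

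The sum of $A(\xi)^2$ over degree $i$ equals the dimension of that space of harmonics, which is at most $m^i$. The corresponding sum for $B$ is at most $m_0^j$. The point $y$ has $|\sin\alpha|=t$, so the Cauchy–Schwarz inequality gives

$$P(y)^2\le C_d\,(m+m_0t^2)^d\,E\,P(z)^2 .$$

Take for $\Gamma_y$ the Riesz representer of evaluation at $y$ in the space of functions $P(z)$. It satisfies the required bound in $L^2$.

On any sphere, a polynomial of degree at most $d$ has $\|P\|_4\le2\cdot3^{d/2}\|P\|_2$. To see this, make its even and odd parts homogeneous and apply Eq. (5) in polar coordinates. Minkowski's integral inequality extends the comparison to the product of the three spheres in Eq. (8). $\square$

We also use the following known estimator of a mean; see [13].

**Lemma 4.** *Given $N_1$ i.i.d. observations with variance at most a known $s^2$, there is an estimator of their mean whose error exceeds $Cs\sqrt{x/N_1}$ with probability at most $e^{-x}$, for every $1\le x\le N_1/C$.*

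**Proof.** For each integer $1\le j\le cN_1$, the median of $O(j)$ block means gives an interval $I_j$ of length $Cs\sqrt{j/N_1}$ that misses the mean with probability at most $e^{-j-1}$. Return the midpoint of $\bigcap_{j\ge j_0}I_j$ for the least $j_0$ for which this set is nonempty. With probability at least $1-e^{-x}$, all $I_j$ with $j\ge x$ contain the mean. The estimate and the mean then both lie in $I_{\lceil x\rceil}$. $\square$

## 5. Section simulation procedure

Assume condition (3) and fix $\lambda\ge1$. The procedure estimates

$$p_\lambda=E\min\{1,e^{\lambda(Y-b)}\}=\int_0^\infty\lambda e^{-\lambda s}P(Y>b-s)\,ds\ \ge P_F . \tag{9}$$

This is the failure probability when the capacity $b$ is reduced by an independent exponential variable of mean $1/\lambda$.

### 5.1. Choice of parameters

Fix a large absolute constant $C_0$, and then a small absolute constant $c_0$. Set

$$\varepsilon=c_0\delta^2,\qquad L=\frac{\ell+2}{\varepsilon^2},\qquad \beta^2=\frac{6(\ell+1)}{\varepsilon},\qquad m=\Big\lceil\frac{500L}{\varepsilon}\Big\rceil,\qquad m_0=16\lceil\ell\rceil m,$$

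$$K=\lceil C_0\delta^{-2}m_0\log(\ell/\varepsilon)\rceil,\qquad s^2=C_dm^d\log^d(MK),\qquad N_1=\lceil C\lambda^2s^2\varepsilon^{-2}\log(2M)\rceil,$$

with $C_d$ and $C$ sufficiently large. Note that $16\beta^2\le m\le m_0/16$.

The candidate centers form a $\sqrt\varepsilon$-net $\mathcal N$ contained in the ball of radius $\beta$ in $\mathbb R^{m_0}$, with $\log|\mathcal N|\le m_0\log(3\beta/\sqrt\varepsilon)$. The *trial values* are $e^{-j\delta/8}$ for $0\le j\le\lceil8(\ell+2)/\delta\rceil$; let $J$ be their number. The kernels $\kappa_\mu$ are those of Lemma 2 with $v=3/2$. Finally,

$$\psi(y)=\max\{\varepsilon e^{-\ell},\min(1,e^{\lambda(y-b)})\}.$$

### 5.2. Steps

1. *Reduce the dimension.* Draw an $n\times m_0$ Gaussian matrix $G$ and an independent $\theta_0\sim\gamma$, and evaluate $R(\theta_0)$. Write $\Psi(x)=\psi(h(R(Gx/|x|)))$ for $x\in\mathbb R^{m_0}\setminus\{0\}$.

2. *Perform the analyses.* Independently for $t=1,\dots,K$, draw an $m_0\times m$ Gaussian matrix $H_t$. Draw $N_1$ points $z$ as in Eq. (8), with $V$ the range of $H_t$, and evaluate $R(Gz)$ at each.

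3. *Recover the responses.* For $y=x/|x|$, estimate $R_i(Gy)-R_i(\theta_0)$ by applying Lemma 4 to the values $\Gamma_y\cdot(R_i(Gz)-R_i(\theta_0))$ of round $t$. Substitution in $\Psi$ gives a function $\tilde\Psi_t$.

4. *Test each trial value $a$.* Start from $W_0(\mu)=1/|\mathcal N|$. In round $t$, let $w_t$ be $W_{t-1}$ normalized to have sum one, and let $q_t=\sum_\mu w_t(\mu)\kappa_\mu$. For each $\mu\in\mathcal N$, with $x=\mu+H_tu$, compute

$$Z_t(\mu)=\int\tilde\Psi_t(x)\,\frac{\varphi(x)}{\varphi(x-\mu)}\,\frac{\kappa_\mu(x)}{q_t(x)}\,d\omega(u),\qquad W_t(\mu)=W_{t-1}(\mu)\Big(\frac12+\frac{Z_t(\mu)}{2a}\Big). \tag{10}$$

Accept $a$ if $\sum_\mu W_K(\mu)\ge20J$.

5. *Return* the largest accepted value $\tilde P$, or zero if there is none.

All trial values share the same $1+KN_1$ analyses. The update in Eq. (10) combines the weight update of adaptive mixture importance sampling [14] with testing by betting [15].

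## 6. Statistical properties of the estimator

**Proposition 2.** *If $R$ has degree at most $d$, condition (3) holds and $P_F\ge e^{-\ell}$, then $|\tilde P/p_\lambda-1|\le\delta/3$ with probability at least $4/5$.*

The proof occupies Sections 6.1–6.3.

### 6.1. Errors of reduction and recovery

Let $\bar p=\int\Psi\,d\gamma$. This is a section average of $\psi(Y)$, and $p_\lambda\le E\psi(Y)\le(1+\varepsilon)p_\lambda$. By Lemma 1, with probability at least $19/20$,

$$(1-\varepsilon)p_\lambda\le\bar p\le(1+\varepsilon)^2p_\lambda . \tag{11}$$

Put $j=\lceil\log(800MK)\rceil$. Call $H_t$ *regular* if $|H_tu|\ge\sqrt{m_0}/2$ for all unit $u$, and

$$E_z\big(R_i(Gz)-R_i(\theta_0)\big)^4\le4e(4j)^{2d}\quad\text{for all } i .$$

The least singular value of $H_t$ is below $\sqrt{m_0}-\sqrt m-x$ with probability at most $e^{-x^2/2}$ [16]. So the first requirement fails with probability at most $e^{-m_0/32}\le1/(800K)$.

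For fixed $z$, the vectors $Gz$ and $\theta_0$ are independent and standard Gaussian. By Jensen's inequality and Eq. (5), the $j$th power of the displayed fourth moment has expectation at most $(4(4j)^{2d})^j$. So the second requirement fails with probability at most $Me^{-j}\le1/(800K)$.

By Markov's inequality, with probability at least $19/20$ over $(G,\theta_0)$, each $H_t$ is irregular with conditional probability at most $1/(20K)\le\varepsilon$. Fix $(G,\theta_0)$ with this property and with Eq. (11). For the analysis, set $Z_t=0$ in irregular rounds. This alters the procedure with probability at most $1/20$.

Let $H_t$ be regular and $x=\mu+H_tu$ with $\mu\in\mathcal N$. Then $|x|\ge\sqrt{m_0}/4$, so $x/|x|$ lies within distance $4\beta/\sqrt{m_0}$ of $V$. By Lemma 3 and the Cauchy–Schwarz inequality, the observations in Step 3 have the correct mean and variance at most $s^2$.

Put $\Delta=|\log(\tilde\Psi_t(x)/\Psi(x))|$. The function $\log\psi$ is $\lambda$-Lipschitz. Lemma 4, a union bound over the $M$ responses and condition (3) therefore give

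$$P(\Delta>\varepsilon\sqrt\tau\mid H_t)\le e^{-\tau},\qquad1\le\tau\le\ell+2\log(1/\varepsilon).$$

Also $\Delta\le\ell+\log(1/\varepsilon)$ always, so the part beyond this range contributes at most $\varepsilon$ to $E[e^\Delta\mid H_t]$. Hence

$$E[e^\Delta\mid H_t]\le1+C\varepsilon . \tag{12}$$

### 6.2. Trial values that are too large

Let $a\ge e^{\delta/8}\bar p$. For fixed $u$, the point $\mu+H_tu$ has law $\gamma_\mu$ and is independent of earlier rounds. Given those rounds, Eq. (12) shows that

$$E\sum_\mu w_t(\mu)Z_t(\mu)\le(1+C\varepsilon)\sum_\mu w_t(\mu)\int\Psi\frac{\kappa_\mu}{q_t}\,d\gamma=(1+C\varepsilon)\bar p\le a .$$

Thus $\sum_\mu W_t(\mu)$ is a nonnegative supermartingale starting at one, and $a$ is accepted with probability at most $1/(20J)$.

### 6.3. Trial values that are too small

Let $a\le e^{-\delta/8}\bar p$. Apply Lemma 2 with $v=3/2$ to $\nu=\Psi\gamma/\bar p$, for which $D(\nu\|\gamma)\le\ell+1$. The measure $w_*$ is used only in the analysis and does not depend on the rounds.

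Let $\mu'$ be the point of $\mathcal N$ nearest to $\mu$, and put $g_\mu(y)=(d\nu_\mu/d\gamma_{\mu'})(\mu'+y)$. Call $\mu$ *good* if $|\mu|\le\beta$ and $\int_{\{g_\mu>e^L\}}g_\mu\,d\gamma\le\varepsilon$.

Part (c) of the lemma gives $w_*(|\mu|>\beta)\le\varepsilon$. For $|\mu|\le\beta$ we have $D(\nu_\mu\|\gamma_{\mu'})\le D(\nu_\mu\|\gamma_\mu)+\varepsilon/2$. Since $g\log g\ge-1/e$, part (c) also gives

$$\int_{|\mu|\le\beta}\int g_\mu(\log g_\mu)_+\,d\gamma\,dw_*\le\ell+2=\varepsilon^2L .$$

By Markov's inequality, the good centers have $w_*$-measure at least $1-2\varepsilon$.

For good $\mu$, let $f=e^{-\varepsilon}g_\mu\mathbf 1\{g_\mu\le e^L\}$. By part (b),

$$\int e^{\langle\zeta,y\rangle}f\,d\gamma\le\exp\{-\varepsilon+\langle\zeta,\mu-\mu'\rangle+\tfrac34|\zeta|^2\}\le e^{|\zeta|^2}.$$

The section average $\int f(H_tu)\,d\omega$ has mean at least $1-2\varepsilon$. By Eq. (6) and Proposition 1, its second moment is at most $(1-250L/m)^{-1/2}\le1+\varepsilon$. Its mean squared distance from one is therefore at most $5\varepsilon$. Since $g_\mu\ge f$,

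$$S=\int g_\mu(H_tu)\,d\omega(u)\quad\text{satisfies}\quad E(1-S)_+\le\sqrt{5\varepsilon}. \tag{13}$$

The integrand of $Z_t(\mu')$ equals $\bar p\,g_\mu(H_tu)/(B_1B_2B_3)$, where

$$B_1=\Psi/\tilde\Psi_t,\qquad B_2=q_t/q_*,\qquad B_3=\kappa_\mu/\kappa_{\mu'}$$

are evaluated at $\mu'+H_tu$. Let $T=\int g_\mu(H_tu)(B_1B_2B_3)^{1/3}d\omega$. In a regular round, Hölder's inequality gives

$$Z_t(\mu')\ge\bar p\,S^4/T^3. \tag{14}$$

Redefine $S=T=0$ when $\mu$ is not good or $H_t$ is irregular. Let $\bar E$ denote expectation over $\mu\sim w_*$ and round $t$, given the earlier rounds. By Eq. (13), $\bar E(1-S)_+\le C\sqrt\varepsilon$.

To bound $\bar ET$, use $(B_1B_2B_3)^{1/3}\le(B_1+B_2+B_3)/3$ and consider the three resulting expectations.

- The first is at most $1+C\varepsilon$, by Eq. (12).
- The second is at most $\int(q_t/q_*)\,d\nu\le1$, by parts (a) and (b) of Lemma 2.
- The third is at most $e^\varepsilon$, by part (b) and the identity $v\log B_3=\langle\mu-\mu',x-\mu\rangle+|\mu-\mu'|^2/2$.

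Hence $\bar ET\le1+C\varepsilon$. We claim next that

$$U_t(\mu):=\min\Big\{2,\ \log\Big(\frac12+\frac{Z_t(\mu')}{2a}\Big)\Big\}\ \ge\ \frac\delta{16}-6(1-S)_+-\frac32(T-1). \tag{15}$$

The right side is always below $2$. If $S<1/2$, it is below $-\log2$, and the claim holds. If $S\ge1/2$, combine $(1+x)/2\ge\sqrt x$ with Eq. (14), $\log S\ge-2(1-S)_+$ and $\log T\le T-1$.

The variables $\bar U_t=\int U_t\,dw_*$ thus lie in $[-1,2]$ and have conditional means at least $\delta/16-C\sqrt\varepsilon\ge\delta/32$. By the Azuma–Hoeffding inequality, $\sum_t\bar U_t\ge K\delta/64$ except with probability $e^{-cK\delta^2}\le1/(20J)$. In that case

$$\log\sum_{\mu\in\mathcal N}W_K(\mu)\ \ge\int\log W_K(\mu')\,dw_*(\mu)\ \ge\ \frac{K\delta}{64}-\log|\mathcal N|\ \ge\ \log(20J),$$

and $a$ is accepted.

Except with probability $1/20$, all the tests of Sections 6.2 and 6.3 are correct. Then $e^{-\delta/4}\bar p\le\tilde P\le e^{\delta/8}\bar p$, and Eq. (11) gives the stated accuracy. Four events of probability at most $1/20$ have been excluded in all. This proves Proposition 2. $\square$

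### 6.4. Failure probability estimator

**Theorem 2.** *Let $R$ have degree at most $d$, let condition (3) hold and let $P_F\ge e^{-\ell}$. In every dimension $n$, each of the following is achieved with probability at least $3/4$ by analyses chosen in advance.*

*(a) Under condition (4), $|\tilde P/P_F-1|\le\delta$ with*

$$N\le C_{d,\delta}\,\Lambda^2\,\ell^{d+2}\log^{d+2}(M\ell).$$

*(b) Without condition (4), for any given $0<\eta\le1$, $(1-\delta)P(Y>b)\le\tilde P\le(1+\delta)P(Y>b-\eta)$ with*

$$N\le C_{d,\delta}\,\eta^{-2}\,\ell^{d+4}\log^{d+2}(M\ell).$$

**Proof.** The parameters give $1+KN_1\le C_{d,\delta}\lambda^2\ell^{d+2}\log^{d+2}(M\ell)$. For (a), take $\lambda=4\Lambda/\delta$. Eqs. (4) and (9) give $P_F\le p_\lambda\le P_F/(1-\delta/4)$. For (b), take $\lambda=(\ell+\log(4/\delta))/\eta$. Then $p_\lambda\le P(Y>b-\eta)+e^{-\lambda\eta}\le(1+\delta/4)P(Y>b-\eta)$. In both cases apply Proposition 2. $\square$

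## 7. Number of analyses required by any method

The lower bound uses many competing failure modes, one of which is slightly more variable than the rest. The next lemma verifies condition (4) for such responses. Here $\Phi$ is the standard normal distribution function.

**Lemma 5.** *If $Y$ is a scale mixture of centered Gaussian variables, $b>0$ and $P(Y>b)\ge e^{-\ell}$, then condition (4) holds with any $\Lambda\ge12\ell/b$.*

**Proof.** At $y\in[b/2,b]$ the density of $Y$ is $E[z\varphi(z)]/y$, where $z=y/\sigma$ and $\sigma$ is the random scale. We have $z\varphi(z)\le(1+z^2)\Phi(-z)$ and $z\varphi(z)\le e^{-z^2/4}$. Splitting at $z^2=4\ell$ gives $z\varphi(z)\le(1+4\ell)\Phi(-z)+e^{-\ell}$. The density is therefore at most $(12\ell/b)P(Y>y)$. Integration proves Eq. (4) for $s\le b/2$. For larger $s$ its right side exceeds one. $\square$

**Theorem 3.** *Let $d\ge3$. There are $c_d>0$ and $\ell_d$ such that the following holds for $\ell\ge\ell_d$, $1\le\Lambda\le\sqrt\ell$ and all sufficiently large $n$. Consider scalar responses $Y=R(\theta)$ of degree at most $d$ that satisfy conditions (3) and (4) and $P_F\ge e^{-\ell}$. Suppose that an adaptive, randomized method makes at most $N$ analyses and, for each such problem, has relative error at most $1/2$ with probability at least $3/4$. Then*

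$$N\ge c_d\,\Lambda^2\ell^d/\log^2\ell .$$

**Proof.** Constants in this proof may depend on $d$. Put $t=\ell/2$ and $k=\lfloor c\Lambda^2t^{d-2}\rfloor$ with $c$ small, so that $1\le k\le2ct^{d-1}$. Write $\theta=(y,x)\in\mathbb R^k\times\mathbb R^{n'}$. For a matrix $A$ with rows $a_1,\dots,a_k\in\mathbb R^{n'}$, let

$$Y_A=\frac1{\sqrt{n'}}\sum_{i=1}^ky_i^{d-1}\langle a_i,x\rangle,\qquad b=t^{d/2}. \tag{16}$$

Under hypothesis $0$, $A$ is a Gaussian matrix. Under hypothesis $i\in\{1,\dots,k\}$, the entries of row $i$ have variance $1+\epsilon$ instead, where $\epsilon=C_2(\log\ell)/\ell\le1$ and $C_2$ is chosen below.

Put $\sigma^2=\sum_jy_j^{2d-2}$ and $\sigma_i^2=\sigma^2+\epsilon y_i^{2d-2}$. The failure probability is a continuous function of $AA^T/n'$. As $n'\to\infty$, it therefore converges in probability to $p_0=E\Phi(-b/\sigma)$ under hypothesis $0$, and to $p_i=E\Phi(-b/\sigma_i)$ under hypothesis $i$.

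*The problems are admissible.* Restricting to $y_1\ge\sqrt t$ gives $p_i\ge p_0\ge\Phi(-\sqrt t)^2\ge2e^{-\ell}$ for large $\ell$. Under each hypothesis, with probability tending to one, $P_F\ge e^{-\ell}$ and $\operatorname{Var}Y_A\le Ck$. Divide $Y_A$ and $b$ by $\sqrt{Ck}$. The new threshold is at least $12\ell/\Lambda$ if $c$ is small, so Lemma 5 gives condition (4).

*The failure probabilities differ.* Let $T>0$ and $\tau=1/(4T^{d-2})$. When $y_1^2\le T$ we have $\tau y_1^{2d-2}\le y_1^2/4$. Thus

$$E\big[e^{\tau y_1^{2d-2}};\,y_1^2\le T\big]\le1+\tau B,\qquad B=E\big[y_1^{2d-2}e^{y_1^2/4}\big]<\infty .$$

Chernoff's bound gives

$$P\big(\max_jy_j^2\le T,\ \sigma^2>u\big)\le\exp\Big\{-\frac{u-Bk}{4T^{d-2}}\Big\}. \tag{17}$$

Take $c$ so small that $Bk\le t^{d-1}/12$, and put $C_1=1+12\cdot8^{d-2}$. Each of the following events contributes at most $e^{-3t}$ to $p_0$:

- $\sigma^2\le t^{d-1}/6$, because then $b^2/\sigma^2\ge6t$;
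- $\max y_j^2>8t$, by a union bound;
- $\max y_j^2\le t/144$ and $\sigma^2>t^{d-1}/6$, by Eq. (17) and $d\ge3$;
- $\max y_j^2\le8t$ and $\sigma^2>C_1t^{d-1}$, by Eq. (17).

At least half of $p_0$ therefore comes from the event that $\max y_j^2>t/144$ and $\sigma^2\le C_1t^{d-1}$. By symmetry, at least $p_0/(2k)$ comes from the part of this event where the maximum is attained at $i$. On that part, $b^2/\sigma^2-b^2/\sigma_i^2\ge c_3\epsilon t$ for some $c_3>0$ depending only on $d$. Since $e^{z^2/2}\Phi(-z)$ is decreasing,

$$p_i\ge\frac{p_0}{2k}\,e^{c_3\epsilon t/2}\ge10p_0$$

when $C_2$ is large. For large $n$, comparing the estimate with $3p_0$ thus distinguishes hypothesis $0$ from each hypothesis $i$, with error probabilities at most $1/3$.

*The hypotheses are hard to distinguish.* Condition on the random seed of the method. Each analysis reveals one linear functional of $A$. We may assume $N\le kn'$, since otherwise the claim holds for large $n$. After Gram–Schmidt orthogonalization and padding, the method observes $O_j=\langle A,F_j\rangle$ for $j\le N$. Here the matrices $F_j$ are orthonormal, and $F_j$ depends on $O_1,\dots,O_{j-1}$.

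Let $\Pi_i$ be the projection onto row $i$, and let $\Sigma_i$ be the $N\times N$ matrix with entries $\langle F_j,\Pi_iF_{j'}\rangle$. It depends on $O$, but always $0\preceq\Sigma_i\preceq I$ and $\sum_i\Sigma_i=I$.

The law $\mathbb P_0$ of $O$ under hypothesis $0$ is standard Gaussian. Multiplying the successive conditional densities shows that the density of $\mathbb P_i$ at $O$ equals the $N(0,I+\epsilon\Sigma_i)$ density at $O$. Consequently

$$\log\frac{d\mathbb P_0}{d\mathbb P_i}=\frac12\log\det(I+\epsilon\Sigma_i)+\frac12O^T\big[(I+\epsilon\Sigma_i)^{-1}-I\big]O\ \le\ \frac\epsilon2\operatorname{tr}\Sigma_i-\frac{\epsilon}{2(1+\epsilon)}O^T\Sigma_iO .$$

Summing over $i$ and taking expectations gives

$$\sum_{i=1}^kD(\mathbb P_0\|\mathbb P_i)\le\frac{\epsilon N}2-\frac{\epsilon N}{2(1+\epsilon)}\le\frac{\epsilon^2N}2 .$$

The same bound holds for the joint laws of the seed and $O$. For these, each divergence is at least $2/9$, by the test above and Pinsker's inequality. Hence $N\ge4k/(9\epsilon^2)$, as claimed. $\square$

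## 8. Examples

### 8.1. Example 1: First excursion of a Volterra system

Let $\theta$ generate a discretized white noise. Let the $R_i$ be the drifts of all stories at all time instants for a Volterra model of order $d$, and let $h(R)=\max_i|R_i|$. Theorem 1 gives a cost that is independent of the time step, the duration and the number of stories. The linear oscillator of [1] is the case $d=1$, with cost $O(\ell^2/\delta^2)$. Nested maxima and minima, which describe series and parallel systems, satisfy the Lipschitz requirement in condition (3).

### 8.2. Example 2: Linear structure with uncertain properties

Let $Y=\sum_jc_j(y)x_j$, where $x$ is a standard Gaussian load and the $c_j$ are polynomials of degree at most $d-1$ in independent Gaussian structural parameters $y$. Suppose that $\operatorname{Var}Y\le1$, $b\ge\sqrt\ell$ and $P_F\ge e^{-\ell}$. Lemma 5 gives condition (4) with $\Lambda=12\sqrt\ell$. Theorem 2 then gives the cost $O(\ell^{d+3}\log^{d+2}\ell)$ with no further hypothesis. The normalized responses of Eq. (16), with $\Lambda=\sqrt\ell$, belong to this family. For $d\ge3$ its worst-case cost is therefore at least of order $\ell^{d+1}/\log^2\ell$.

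## 9. Conclusions

For polynomial systems of fixed degree with Gaussian input, small failure probabilities can be estimated with a number of analyses polylogarithmic in $1/P_F$, whatever the dimension and the failure criterion. Under conditions (3) and (4) with $\Lambda=\sqrt\ell$, and for $d\ge3$, the best exponent lies between $d+1$ and $d+3$. The lower bound applies to every black-box method, including subset simulation.

The exact exponent is not determined here. Without conditions (3) and (4), the bounds obtained are $d+1$ and $2d$. The results assume exactly polynomial responses and exact analyses, and they do not bound the remaining computation by a power of $\ell$. In particular, the set of centers in Section 5 is exponentially large and the constants have not been optimized, so that procedure establishes what is attainable rather than providing a practical algorithm.

## Appendix A

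### A.1. Proof of Lemma 2

Maximize $\int\log q_w\,d\nu$ over sub-probability measures $w$, where $q_w=\int\kappa_\mu\,dw$. These measures form a vaguely compact set. For fixed $x$, the function $\mu\mapsto\kappa_\mu(x)$ is continuous, vanishes at infinity and is at most $e^{|x|^2/(2v)}$. By Fatou's lemma the objective is upper semicontinuous, so a maximizer $w_*$ exists. Comparison with the point mass at zero gives $\int\log q_*\,d\nu\ge0$. In particular $\log q_*$ is $\nu$-integrable. Rescaling shows that $w_*$ has mass one.

Move a fraction $t$ of the mass of $w_*$ to $\mu$. Optimality gives

$$\int t^{-1}\log\big[1+t(\kappa_\mu/q_*-1)\big]\,d\nu\le0 .$$

As $t$ decreases from $1/2$ to $0$, the integrand stays above $-2\log2$ and increases to $\kappa_\mu/q_*-1$. This proves (a).

The left side of (a) has $w_*$-average one, so equality holds for $w_*$-almost every $\mu$. Now apply (a) at $\mu+v\zeta$ and use

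$$\kappa_{\mu+v\zeta}(x)=\kappa_\mu(x)\,e^{\langle\zeta,x-\mu\rangle-v|\zeta|^2/2}.$$

This proves (b).

Since $\mu$ is the mean of $\nu_\mu$, we have $\int|\mu|^2dw_*\le\int|x|^2d\nu<\infty$. Part (c) follows by integrating the identity

$$\log\frac{d\nu_\mu}{d\gamma_\mu}=\log\frac{d\nu}{d\gamma}-\log q_*-\Big(1-\frac1v\Big)\Big(\langle\mu,x\rangle-\frac{|\mu|^2}2\Big)$$

against $\nu_\mu(dx)\,w_*(d\mu)$ and using $\int\log q_*\,d\nu\ge0$. $\square$

### A.2. Quadratic decay of entropy

Write $D(X)$ for the relative entropy of the law of $X$ with respect to $\gamma$. We use the logarithmic Sobolev inequality $D(g\gamma\|\gamma)\le\frac12\int|\nabla\log g|^2g\,d\gamma$ [17].

**Lemma 6.** *Let $X$ be $v$-subgaussian about zero, with $v\ge1$ and $D(X)<\infty$. Let $X_0$ be an independent standard Gaussian vector and $k\ge2$ an integer. Then*

$$D\big(X/\sqrt k+\sqrt{1-1/k}\,X_0\big)\le\frac{2e^{v-1}}{k(k+1)}\,D(X). \tag{A1}$$

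**Proof.** Let $g$ be the density of $X$ with respect to $\gamma$. Give $(\xi_1,\dots,\xi_k)$ the density $g((\xi_1+\dots+\xi_k)/\sqrt k)$ with respect to $\gamma^{\otimes k}$. These vectors are exchangeable. Each has the law on the left of Eq. (A1), which is $v'$-subgaussian about zero with $v'=1+(v-1)/k$.

Let $b_j$ be the expected relative entropy, with respect to $\gamma$, of the law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$. The chain rule gives $\sum_jb_j=D(X)$.

For $1\le j<k$, let $g_j$ be the density of $(\xi_1,\dots,\xi_j)$ with respect to $\gamma^{\otimes j}$, and put $m_j=E[\xi_{j+1}\mid\xi_1,\dots,\xi_j]$. The function $g_j$ is the convolution of $g$ with a Gaussian kernel of variance $1-j/k$, evaluated at $(\xi_1+\dots+\xi_j)/\sqrt k$. It is smooth and positive. Differentiating the kernel and using exchangeability gives $\nabla_{\xi_j}\log g_j=m_j$. The logarithmic Sobolev inequality for the conditional law of $\xi_j$ yields

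$$b_j\le\tfrac12E|m_j|^2 .$$

On the other hand, $b_{j+1}-b_1$ is the expected relative entropy of the conditional law of $\xi_{j+1}$ with respect to its marginal law. The variational formula for entropy, with test function $\langle m_j,\cdot\rangle/v'$, bounds this below by $E|m_j|^2/(2v')$. Therefore

$$b_{j+1}\ge b_1+b_j/v' .$$

It follows that $b_j\ge j\,b_1(v')^{-k}\ge j\,b_1e^{-(v-1)}$. Summing over $j\le k$ proves Eq. (A1). $\square$

### A.3. Proof of Proposition 1

Since $\int f\,d\gamma\le1$, we have $Q_0(f)\le1$ and $Q_\rho(f)\le Q_{|\rho|}(f)\le Q_1(f)\le e^L$. It remains to treat $0<\rho\le1/3$ and $f\ne0$. Choose $k\ge2$ with

$$\frac1{2k+1}<\rho\le s:=\frac1{2k-1}.$$

For a pair of vectors $(U,V)$, put

$$X=\sqrt{\tfrac{1+s}2}\,U+\sqrt{\tfrac{1-s}2}\,V,\qquad X'=\sqrt{\tfrac{1+s}2}\,U-\sqrt{\tfrac{1-s}2}\,V .$$

Let $\pi$ be the law of $(U,V)$ with density $f(X)f(X')/Q_s(f)$ with respect to $\gamma$. Then

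$$\log Q_s(f)=A-D(\pi\|\gamma),\qquad A=E_\pi[\log f(X)+\log f(X')]\le2L. \tag{A2}$$

Apply Lemma 2 to $\pi$ with $v=3$. It gives components $\pi_\mu$ such that, with $D_\mu=D(\pi_\mu\|\gamma_\mu)$,

$$\int(D_\mu+|\mu|^2/3)\,dw_*\le D(\pi\|\gamma). \tag{A3}$$

Work under one component $\pi_\mu$, and let a bar denote centering. Let $x,x'$ be the means of $X,X'$. Then $|x|^2+|x'|^2\le(1+s)|\mu|^2\le\frac43|\mu|^2$. The variational formula for entropy and the hypothesis on $f$ give

$$E\log f(X)+\langle\zeta,x\rangle\le D(X)+|\zeta|^2=D(\bar X)+|x|^2/2+|\zeta|^2 .$$

Take $\zeta=x/2$, and argue likewise for $X'$. This yields

$$E[\log f(X)+\log f(X')]\le D(\bar X)+D(\bar X')+|\mu|^2/3. \tag{A4}$$

Adjoin $W=\bar U/\sqrt k+\sqrt{1-1/k}\,X_0$, with $X_0$ independent and standard Gaussian. As reference law for $(\bar X,\bar X',W)$, take the one obtained when $(\bar U,\bar V)$ is standard Gaussian. The relative entropy of the triple with respect to this law is $D_\mu$.

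Under the reference law, $\bar X$ and $\bar X'$ each have cross-covariance $\sqrt s\,I$ with $W$, because $(1+s)/(2k)=s$. They are therefore conditionally independent given $W$. Taking conditional relative entropies with respect to the reference law, the chain rule gives

$$D_\mu\ge D(W)+D(\bar X\mid W)+D(\bar X'\mid W).$$

Also $D(\bar X)\le D(W)+D(\bar X\mid W)$, and similarly for $\bar X'$. The vector $\bar U$ is $3$-subgaussian about zero with $D(\bar U)\le D_\mu$. By Lemma 6,

$$D(\bar X)+D(\bar X')\le D_\mu+D(W)\le(1+\chi)D_\mu,\qquad\chi=\frac{2e^2}{k(k+1)}.$$

Insert this in Eq. (A4), average over $\mu$ and use Eq. (A3). The result is $A\le(1+\chi)D(\pi\|\gamma)$, so Eq. (A2) gives $\log Q_s(f)\le2L\chi$. Finally, $k(k+1)\ge\frac6{25}(2k+1)^2>6/(25\rho^2)$, and hence

$$\log Q_\rho(f)\le\log Q_s(f)\le\tfrac{50}3e^2L\rho^2\le125L\rho^2.\qquad\square$$
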